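# A Grothendieck Inequality for Hybrid Max-Norm and Nuclear-Norm Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nuclear-norm ball and the max-norm ball are each, up to a constant, the convex hull of their rank-one members. We ask whether this survives when the two norms are used together, as in the hybrid estimator of Fang, Liu, Toh and Zhou. It does not, and we determine the loss. To write every $d\times d$ matrix as an average of rank-$r$ matrices with at most $t\ge8$ times its nuclear-norm, the max-norm must grow by a factor of order $1+\log d/(r\log t)$, and this suffices. Hence the Grothendieck constant of the hybrid penalty has order $\kappa=\log d/\log\log d$. We also compare the hybrid relaxation with the convex hull of the rank-$r$ matrices having bounded entries and bounded Frobenius norm. For ranks up to a fixed power of $d$, the worst-case gap has exact order $\kappa/\sqrt r+\min\{\sqrt r,\sqrt{\kappa\log d}\}$. Either norm alone loses a factor of order at least $\sqrt{d/r}$.

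## 1 Introduction

Convex methods for matrix completion replace the rank by a norm. The usual justification is that the unit ball of the norm is generated by low-rank matrices. The nuclear-norm ball is exactly the convex hull of its rank-one members. By Grothendieck's inequality, the same holds for the max-norm ball up to a factor $1.79$ (Srebro and Shraibman, 2005).

Building on Cai and Zhou (2016), Fang et al. (2016) introduce the hybrid penalty
$$h_{\lambda,\mu}(M)=\lambda\|M\|_{\max}+\mu\|M\|_*,$$
and motivate each summand by its rank-one decomposition. However, a decomposition that is good for one norm may be poor for the other. This raises our question: *is the hybrid ball still generated by low-rank matrices, and how far is the hybrid relaxation from the best convex one?*

Earlier work points in both directions. For sparse low-rank matrices, combining the $\ell_1$-norm with the nuclear-norm is polynomially worse than using the convex hull of the joint structure (Oymak et al., 2015; Richard et al., 2014; Kliesch et al., 2019). On the other hand, Foygel et al. (2012) prove a Grothendieck inequality with an absolute constant for their local max norms. These interpolate between the max-norm and the nuclear-norm, but they charge a single factorization, whereas $h_{\lambda,\mu}$ optimizes two factorizations separately. For a sum of two weighted nuclear-norms, a common optimal decomposition exists. Its dual form is known from operator space theory (Pisier and Shlyakhtenko, 2002; Haagerup and Musat, 2008), and it fails for three summands (Elmursi, 2016). We know of no earlier estimate for the hybrid penalty.

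We make three contributions. Write $\kappa=\log d/\log\log d$.

First, we find the trade-off between the two norms for every dimension and rank (Theorem 4.1). The hybrid ball is within a factor of order $\kappa$ of the hull of its rank-one members, and this is sharp. With rank-$r$ members, the factor is bounded exactly when $r\gtrsim\log d$.

Second, we determine the gap between the hybrid relaxation and the convex hull of the class that it relaxes (Theorem 4.4). The gap is not monotone in the rank:

| Rank | Order of the gap |
|---|---|
| $1\le r\le\kappa$ | $\kappa/\sqrt r$ |
| $\kappa\le r\le\kappa\log d$ | $\sqrt r$ |
| $\kappa\log d\le r\le d^{1/500}$ | $\log d/\sqrt{\log\log d}$ |

The upper bound holds for all ranks. It implies that, under arbitrary noise, the hybrid estimator obeys the localized error bound of the nonconvex class up to this factor (Corollary 4.6).

Third, we show that the penalty in the semidefinite program solved by Fang et al. is different from $h_{\lambda,\mu}$. The worst-case ratio has order $d^{1/4}$ (Proposition 3.2).

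**Notation.** Matrices are real and $d\times d$ with $d\ge16$, unless stated otherwise. The upper bounds extend to rectangular matrices by padding with zeros. We write $\|M\|$, $\|M\|_F$, $\|M\|_*$ and $\|M\|_\infty$ for the spectral, Frobenius, nuclear and entrywise supremum norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Paper Organization.** Section 2 defines the two quantities of interest. Section 3 gives a rounding algorithm. Section 4 proves that it is optimal and applies it to estimation. Section 5 concludes.

## 2 Preliminaries and Problem Formulation

The max-norm $\|M\|_{\max}$ is the least $b$ such that $M=UV^\top$ and all rows of $U$ and $V$ have squared length at most $b$. The factors may be taken to have $\operatorname{rank}M$ columns, by projecting the rows of each onto the row span of the other. Repeating rows or columns does not change the max-norm, and the max-norm of a block diagonal matrix is the largest max-norm of a block. For a $d_1\times d_2$ matrix of rank at most $r$,
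$$\|M\|_\infty\le\|M\|_{\max}\le\sqrt r\|M\|_\infty,\qquad \|M\|_*\le\sqrt r\|M\|_F,\qquad \|M\|_*\le\sqrt{d_1d_2}\|M\|_{\max}.\tag{2.1}$$
See Linial et al. (2007) for the second inequality. We also use two classical results.

* **Grothendieck's inequality** (Krivine, 1979; see Alon and Naor, 2006). For finitely many unit vectors $x_i,y_j$, there are random signs $\varepsilon_i,\varepsilon'_j$ with $\langle x_i,y_j\rangle=2\,\mathbb E\varepsilon_i\varepsilon_j'$ for all $i,j$.
* **Hypercontractivity** (Bonami, 1970). On $\{\pm1\}^N$ with the uniform measure, let $\mathcal N_\rho$ be the averaging operator that multiplies $x^S=\prod_{l\in S}x_l$ by $\rho^{|S|}$. If $q\ge2$ and $\rho^2\le1/(q-1)$, then $\|\mathcal N_\rho f\|_{L_q}\le\|f\|_{L_2}$.

The first quantity concerns the penalty itself.

**Definition 2.1.** Let $\mathcal B(b,a)=\{M:\|M\|_{\max}\le b,\ \|M\|_*\le a\}$, and let $\mathcal B_r(b,a)$ consist of its members of rank at most $r$. Define $g(d,r,t)$ as the infimum of all $g$ such that
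$$\mathcal B(b,a)\subset\operatorname{conv}\mathcal B_r(gb,ta)\quad\text{for all }a,b>0.$$

The second quantity concerns the statistical model. Consider
$$\mathcal L_r(\alpha,\beta)=\{M:\operatorname{rank}M\le r,\ \|M\|_\infty\le\alpha,\ \|M\|_F\le\beta\},$$
$$\mathcal H_r(\alpha,\beta)=\{M\in\mathcal B(\alpha\sqrt r,\beta\sqrt r):\|M\|_\infty\le\alpha,\ \|M\|_F\le\beta\}.$$
Sets of the first kind contain the error of a rank-constrained estimator. Sets of the second kind play this role for the hybrid estimator, as Corollary 4.6 will show. The set $\mathcal H_r$ is the intersection of two balls used separately by Lee et al. (2021). It is semidefinite representable, and it contains $\mathcal L_r$ by (2.1).

**Definition 2.2.** Let $\Gamma(d,r)$ be the least $\Gamma$ such that
$$\mathcal H_r(\alpha,\beta)\subset\Gamma\operatorname{conv}\mathcal L_r(\alpha,\beta)\quad\text{for all }\alpha,\beta>0.$$

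Thus no convex relaxation of $\mathcal L_r$, tractable or not, improves on $\mathcal H_r$ by more than the factor $\Gamma(d,r)$.

## 3 Algorithm

In this section we construct a random low-rank matrix with a prescribed mean, while controlling both norms.

### 3.1 A Common Decomposition

One list of rank-one terms is optimal for both norms, provided that the two vectors in each term may be rescaled against each other. The diagonalization used to show this is borrowed from the operator space literature cited above. Call $\|u\|/\|v\|$ the *aspect ratio* of a pair $(u,v)$.

**Lemma 3.1.** For $M\ne0$ and $\tau\in[1,\infty]$, we can write $M=\sum_lu_lv_l^\top$ with nonzero vectors and aspect ratios in $[1/\tau,\tau]$, such that
$$\sum_l\|u_l\|\|v_l\|=\|M\|_*,\qquad \max_i\sum_lu_l(i)^2,\ \ \max_j\sum_lv_l(j)^2\ \le\ \|M\|_{\max}+\frac{\|M\|_*}\tau.$$

*Proof.* Take factorizations $M=UV^\top=U'V'^\top$, both with $\operatorname{rank}M$ columns. Let the first be optimal for the max-norm, and let $\|U'\|_F^2=\|V'\|_F^2=\|M\|_*$. Then $U'=US$ and $V'=VS^{-\top}$ for an invertible $S$. Write its singular value decomposition as $S=O_1\operatorname{diag}(\sigma_l)O_2^\top$.

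Let $u_l,v_l$ be the columns of $UO_1,VO_1$. This rotation preserves row lengths. The columns of $U'O_2,V'O_2$ are $\sigma_lu_l$ and $v_l/\sigma_l$, so Cauchy–Schwarz gives $\sum_l\|u_l\|\|v_l\|\le\|M\|_*$. The reverse inequality is the triangle inequality. This settles $\tau=\infty$.

For finite $\tau$, rescale each pair whose ratio lies outside $[1/\tau,\tau]$ to the nearest endpoint, keeping $u_lv_l^\top$ fixed. One vector shrinks, and the other ends with squared length $\|u_l\|\|v_l\|/\tau$. Each row sum therefore grows by at most $\|M\|_*/\tau$. ∎

The rescaling cannot be dispensed with. Up to the normalization of $\mu$, program (3.2) of Fang et al. uses the penalty
$$\operatorname{sdp}_{\lambda,\mu}(M)=\min\Big\{\lambda\|\operatorname{diag}Z\|_\infty+\frac\mu2\operatorname{tr}Z:\ Z=\begin{pmatrix}Z^{11}&M\\M^\top&Z^{22}\end{pmatrix}\succeq0\Big\}.$$
Their Remark 3.1 identifies this program with the hybrid problem. The next result corrects that identification.

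**Proposition 3.2.** We have $h_{\lambda,\mu}\le\operatorname{sdp}_{\lambda,\mu}\le3d^{1/4}h_{\lambda,\mu}$. For some $\lambda,\mu,M$, the ratio is at least $d^{1/4}/\sqrt2$.

*Proof.* The feasible $Z$ are the Gram matrices of factorizations of $M$, which gives the first inequality. Put $b=\|M\|_{\max}$, $a=\|M\|_*$ and $\tau=d^{1/4}$. If $\lambda\le\sqrt d\,\mu$, the factorization of Lemma 3.1 costs at most
$$\lambda(b+a/\tau)+\mu\tau a\le\lambda b+2\tau\mu a.$$
Otherwise, start from the unclipped decomposition and move each aspect ratio toward $1$ by a factor $\tau$, stopping if it reaches $1$. The row sums are then at most $\tau b$. A pair that reaches $1$ contributes $\|u_l\|\|v_l\|$ to $\frac12\operatorname{tr}Z$. Any other pair contributes at most $1/\tau$ times its original value of $\|u_l\|^2+\|v_l\|^2$. The cost is at most
$$\lambda\tau b+\mu(a+2db/\tau)\le3\tau\lambda b+\mu a.$$

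Finally, take $M=e_1\mathbf 1^\top$, $\lambda=\sqrt d$ and $\mu=1$, so that $h_{\lambda,\mu}(M)=2\sqrt d$. If $Z^{11}_{11}=z$, every diagonal entry of $Z^{22}$ is at least $1/z$. The cost is at least $\sqrt d\,z+d/(2z)\ge\sqrt2\,d^{3/4}$. ∎

**Remark 3.3.** Retuning $\lambda$ and $\mu$ cannot make the penalties agree. When $d$ is a square, a $\sqrt d\times\sqrt d$ block of ones has the same two norms as $e_1\mathbf 1^\top$, but its semidefinite penalty in this example is only $2\sqrt d$.

### 3.2 Rounding by Aspect Ratio

To avoid the polynomial loss of a single factorization, we round terms of different aspect ratios separately.

> **Algorithm 1.** *Input:* $M\neq0$, a rank $r$, and a number $T\ge2$. Put $K=\lceil\log d/\log T\rceil$.
>
> 1. Apply Lemma 3.1 with $\tau=d$. Divide the terms into $K$ groups, with the aspect ratios in each group lying in an interval of the form $[c,cT^2]$.
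> 2. Let $U_k,V_k$ have as columns the vectors of group $k$, and let $p_{ki},q_{kj}$ be their row lengths. Put $M_k=U_kV_k^\top$, and let $a_k$ be the sum of $\|u_l\|\|v_l\|$ over the group.
> 3. Apply Grothendieck's inequality to the normalized nonzero rows. This gives a random matrix $Z_k=(2p_{ki}q_{kj}\varepsilon_i\varepsilon'_j)_{ij}$ of rank at most one, with mean $M_k$.
> 4. Cut $[0,r)$ into intervals of lengths $\omega_k=\frac r2\big(\frac1K+\frac{a_k}{\|M\|_*}\big)$. Let $c_k$ count the points of a uniformly shifted copy of $\mathbb Z$ in the $k$-th interval.
>
> *Output:* $L=\sum_k\omega_k^{-1}\sum_{l=1}^{c_k}Z_{k,l}$, where the $Z_{k,l}$ are independent copies of $Z_k$.

The sampling is a stratified form of Maurey's empirical method. Random rank reduction of a max-norm factorization also appears in Lee and Shraibman (2009).

**Lemma 3.4.** Let $M\in\mathcal B(b,a)$ and $g_0=1+2K/r$. Then $\mathbb EL=M$, and always $L\in\mathcal B_r(4g_0b,4Ta)$. Moreover,
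$$\mathbb E\|L-M\|_F\le\frac{2Ka}r+\frac{4Ta}{\sqrt r},\qquad \mathbb E\|L-M\|_\infty\lesssim\frac{Kb}r+b\sqrt{\frac{g_0K\log d}r}.\tag{3.1}$$

*Proof.* Lemma 3.1 and (2.1) give $\sum_kp_{ki}^2\le2b$ and $\sum_kq_{kj}^2\le2b$. Hence $\sum_kp_{ki}q_{kj}\le2b$. In a group with ratios in $[c,cT^2]$, we have $\|U_k\|_F^2\le cT^2a_k$ and $\|V_k\|_F^2\le a_k/c$. Therefore $\|Z_k\|_*=\|Z_k\|_F\le2Ta_k$.

The counts satisfy $\sum_kc_k=r$, $\mathbb Ec_k=\omega_k$ and $|c_k-\omega_k|\le1$. Thus $\operatorname{rank}L\le r$, $\mathbb EL=M$ and $c_k/\omega_k\le g_0$. Factor each summand using the vectors $(\sqrt{2/\omega_k}\,p_{ki}\varepsilon_i)_i$ and $(\sqrt{2/\omega_k}\,q_{kj}\varepsilon'_j)_j$. This gives $\|L\|_{\max}\le4g_0b$. Each of the $r$ summands has nuclear-norm at most $2Ta_k/\omega_k\le4Ta/r$, so $\|L\|_*\le4Ta$.

Given the counts, $L$ has mean $M'=\sum_k(c_k/\omega_k)M_k$, and
$$\|M'-M\|_F\le\sum_k\frac{a_k}{\omega_k}\le\frac{2Ka}r,\qquad\|M'-M\|_\infty\le\frac{4Kb}r.$$
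Conditional independence gives $\mathbb E\|L-M'\|_F^2\le r(4Ta/r)^2$. At entry $(i,j)$, the squared magnitudes of the summands add up to
$$\sum_kc_k(2p_{ki}q_{kj}/\omega_k)^2\le32g_0Kb^2/r.$$
Hoeffding's inequality and a union bound over the entries finish the proof. ∎

## 4 Theoretical Properties

We now show that Algorithm 1 attains the optimal order for both problems of Section 2.

### 4.1 The Hybrid Grothendieck Inequality

**Theorem 4.1.** For all $1\le r\le d$ and $t\ge8$,
$$g(d,r,t)\asymp1+\frac{\log d}{r\log t}.$$

*Proof.* The upper bound is Lemma 3.4 with $T=t/4$.

For the lower bound, let $T=\lceil5t\rceil$, and let $K\ge0$ be the largest integer with $2T^{2K}\le d$. Then $K+1\gtrsim\log d/\log t$. Since $g(d,r,t)\ge1$, it suffices to prove $g(d,r,t)\ge K/(4r)$ when $K\ge1$.

Choose disjoint row sets $I_k$ and disjoint column sets $J_k$ with
$$|I_k|=T^{2k},\qquad|J_k|=T^{2(K+1-k)},\qquad1\le k\le K.$$
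The matrix $M=\sum_k\mathbf 1_{I_k}\mathbf 1_{J_k}^\top$ consists of rectangles of equal area and different shapes. It lies in $\mathcal B(1,a)$ with $a=KT^{K+1}$.

For any $L$, let $\bar L_{kl}$ be its average over $I_k\times J_l$. The map $L\mapsto\bar L$ is linear and does not increase rank, and $\operatorname{tr}\bar M=K$.

Suppose $L\in\mathcal B_r(g,ta)$. Then $|\bar L_{kl}|\le g$. The matrix $(T^{K+1+k-l}\bar L_{kl})$ is the compression of $L$ to the normalized indicator vectors, so its nuclear-norm is at most $ta$. The $\ell_1$-norm of any diagonal of a matrix is at most its nuclear-norm. Consequently,
$$\sum_k|\bar L_{k,k-j}|\le tKT^{-j},\qquad j\ge1.$$

Consider the similar matrix $\tilde L=(2^{k-l}\bar L_{kl})$. Its part with $k\le l$ has spectral norm at most $g\sum_{j\ge0}2^{-j}=2g$. Its part with $k>l$ has nuclear-norm at most $tK\sum_{j\ge1}(2/T)^j\le K/2$. Let $P$ be the orthogonal projection onto the range of $\tilde L$, which has dimension at most $r$. Then
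$$\operatorname{tr}\bar L=\operatorname{tr}(P\tilde L)\le2gr+K/2.$$
If $M$ is an average of such matrices, then $K\le2gr+K/2$, as required. ∎

**Corollary 4.2.** Put $x=e+(\log d)/r$. The least factor $G$ such that, for all $\lambda,\mu>0$,
$$\{M:h_{\lambda,\mu}(M)\le1\}\subset G\operatorname{conv}\{L:h_{\lambda,\mu}(L)\le1,\ \operatorname{rank}L\le r\}$$
satisfies $G\asymp x/\log x$. In particular, $G\asymp\kappa$ for $r=1$.

*Proof.* For the upper bound, apply Theorem 4.1 with $t=8\sqrt x$, $b=\|M\|_{\max}$ and $a=\|M\|_*$. Conversely, taking $\lambda=1/b$ and $\mu=1/a$ gives $\mathcal B(b,a)\subset\operatorname{conv}\mathcal B_r(2Gb,2Ga)$. Since $G\ge1$, Theorem 4.1 with $t=8G$ yields $G\log(8G)\gtrsim x$. ∎

### 4.2 Distance to the Convex Hull

To bound $\Gamma(d,r)$ from below, we replace the rectangles of ones by copies of a harder block. The different shapes force these copies to share the available rank, but only approximately. We therefore need a test that detects *approximate* low rank, which is part (iii) below. The construction samples a noise operator, in the spirit of Feige and Schechtman (2002) and Barak et al. (2011).

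For $n_1\times n_2$ matrices, write $\langle A,L\rangle_{\rm av}=\langle A,L\rangle/(n_1n_2)$ and $\|L\|_{\rm av}=\|L\|_F/\sqrt{n_1n_2}$.

**Proposition 4.3.** Let $w$ be a sufficiently large integer, $n_1=w^{10}$ and $n_2=w^{16}$. Suppose that $1\le r\le w^{1/10}$, $0<\rho\le1/2$ and $1/2\le\rho\sqrt r\le\log^2w$. There are $n_1\times n_2$ matrices $A,B$ with the following properties.

(i) $\|B\|_\infty\le1$, $\|B\|_{\max}\le\sqrt r$ and $\langle A,B\rangle_{\rm av}\ge\rho\sqrt r/2$.

(ii) $|\langle A,L\rangle_{\rm av}|\le2\rho\sqrt{\operatorname{rank}L}\,\|L\|_{\rm av}$ for every $L$.

(iii) Suppose that $\|L\|_\infty\le1$, $\operatorname{rank}L\le r$, and $L$ is within $\|\cdot\|_{\rm av}$-distance $(\rho\sqrt r)^{-3}$ of a matrix of rank at most $s\le r$. Then
$$\langle A,L\rangle_{\rm av}\le24\Big(1+\frac{s\rho^2}{\log w}\Big).$$

*Proof.* **Step 1: Construction.** Let $N=\lceil60r\log w\rceil$, and let $m$ be the least positive integer with $\rho^m\le1/r$. Let $\mathcal S$ be the family of nonempty subsets of $\{1,\dots,N\}$ of size at most $m$. Then $|\mathcal S|\le N^m\le w$. Indeed, if $r\ge\log^8w$, then $\rho\le r^{-1/4}$ and $m\le4$. Otherwise, both $m$ and $\log N$ are $O(\log\log w)$.

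Draw $x_1,\dots,x_{n_1},y_1,\dots,y_{n_2}$ independently and uniformly from $\{\pm1\}^N$. Set
$$\varphi(x,y)=\sum_{S\in\mathcal S}\rho^{|S|}x^Sy^S,\qquad A_{ij}=\varphi(x_i,y_j),\qquad B_{ij}=\frac{\sqrt r}N\langle x_i,y_j\rangle.$$
Clearly $\|B\|_{\max}\le\sqrt r$. By Hoeffding's inequality, $\|B\|_\infty>1$ has probability at most $2w^{26}e^{-N/(2r)}\le2w^{-4}$.

Let $\Phi_1=(n_1^{-1/2}x_i^S)_{i,S}$ and $\Phi_2=(n_2^{-1/2}y_j^S)_{j,S}$. Both satisfy $\mathbb E\|\Phi^\top\Phi-I\|_F^2\le w^{-8}$. So both satisfy $\|\Phi^\top\Phi-I\|\le0.1$ with probability $1-o(1)$. Put $\Lambda=\operatorname{diag}(\rho^{|S|})$. Then $A/\sqrt{n_1n_2}=\Phi_1\Lambda\Phi_2^\top$ has spectral norm at most $2\rho$, which gives (ii). If $J$ is the coordinate projection onto the $N$ singletons, then
$$\langle A,B\rangle_{\rm av}=\frac{\sqrt r}N\operatorname{tr}(\Lambda\Phi_1^\top\Phi_1J\Phi_2^\top\Phi_2)\ge(1-0.21)\rho\sqrt r.$$
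This gives (i).

**Step 2: A uniform law of large numbers.** For $0\le s\le r$, define the symmetric convex set
$$\mathcal O_s=\{(f',f'')\in\mathbb R^s\times\mathbb R^r:\|f'\|^2\le3r,\ \|f''\|^2\le1/\rho\}.$$
Its elements have length at most $\sqrt{5r}$. For a list $W$ of points of $\mathcal O_s$, put
$$C(W)=\{f\in\mathcal O_s:|\langle f,v\rangle|\le1\text{ for all }v\in W\},\qquad \sigma_W(z)=\max_{f\in C(W)}\langle f,z\rangle.$$
Call $P(x)=\sum_{S\in\mathcal S}x^Sp_S$ *admissible* if every $p_S$ lies in $\mathcal O_s$.

Let $k\ge w$, and draw $n=w^6k$ independent uniform points $z_i$ of the cube. We claim that, with probability $1-o(1)$,
$$\frac1n\sum_i\sigma_W(P(z_i))\le\mathbb E_z\,\sigma_W(P(z))+1\tag{4.1}$$
simultaneously for all $s$, all lists $W$ of length $k$, and all admissible $P$.

The function $\sigma_W\circ P$ takes values in $[0,w^2]$ and is determined by at most $2k$ points of $\mathcal O_s$. If each point of $W$ moves by at most $\eta$, the old and new sets $C(W)$ contain each other after dilation by $1+\eta\sqrt{5r}$. Hence moving all the parameters by at most $\eta$ changes the function by at most $(1+5r)\sqrt{5r}\,w\eta\le w^2\eta$.

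Take $\eta=1/(4w^2)$. The set $\mathcal O_s$ has an $\eta$-net of size at most $w^{6r}$. Our function class therefore has a uniform $1/4$-net of size at most $(r+1)w^{12rk}\le e^{wk}$. For each member, Hoeffding's inequality bounds the probability of an upward deviation of $1/2$ by $e^{-w^2k/2}$. This proves the claim.

Fix samples for which Step 1 succeeds and (4.1) holds both for the $x_i$, with $k=w^4$, and for the $y_j$, with $k=n_1$.

**Step 3: Factoring $L$.** Let $L$ be as in (iii). Its singular value decomposition gives $L=L'+L''$ with $\operatorname{rank}L'\le s$, $\operatorname{rank}L''\le r$ and $\|L''\|_{\rm av}\le(\rho\sqrt r)^{-3}$. Write $L''_{ij}=\langle F_i'',G_j''\rangle$ in $\mathbb R^r$, where the averages of $\|F''_i\|^2$ and of $\|G''_j\|^2$ both equal
$$\|L''\|_*/\sqrt{n_1n_2}\le\sqrt r(\rho\sqrt r)^{-3}.$$

In all three matrices, replace by zero the rows with $\|F_i''\|^2>1/\rho$ and the columns with $\|G_j''\|^2>1/\rho$. Set the corresponding vectors to zero as well. This affects a fraction at most $(\rho\sqrt r)^{-2}$ of the rows, and likewise of the columns. The change in $L$ has rank at most $2r$ and $\|\cdot\|_{\rm av}$-norm at most $\sqrt2/(\rho\sqrt r)$. By (ii), the value $\langle A,L\rangle_{\rm av}$ changes by at most $4$.

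After this modification, $\|L'\|_\infty\le1+1/\rho\le3\sqrt r$, so $\|L'\|_{\max}\le3r$ by (2.1). We can therefore write
$$L_{ij}=\langle F_i,G_j\rangle\in[-1,1],\qquad F_i,G_j\in\mathcal O_s.$$

**Step 4: Passing from the samples to the cube.** The map $P(y)=n_1^{-1}\sum_i\varphi(x_i,y)F_i$ is admissible. Every $G_j$ belongs to $C(F_1,\dots,F_{n_1})$. For each $y$ in the cube, let $\tilde G(y)$ maximize $\langle P(y),\cdot\rangle$ over this set. The map $Q(x)=\mathbb E_y\varphi(x,y)\tilde G(y)$ is also admissible. By (4.1) for the columns,
$$\langle A,L\rangle_{\rm av}=\frac1{n_2}\sum_j\langle P(y_j),G_j\rangle\le1+\mathbb E\langle P,\tilde G\rangle=1+\frac1{n_1}\sum_i\langle F_i,Q(x_i)\rangle.\tag{4.2}$$

Next, we choose a list $W$ of $w^4$ values of $\tilde G$ such that
$$\mathbb P_y\{|\langle f,\tilde G(y)\rangle|>2\}\le w^{-3}\quad\text{for all }f\in C(W).\tag{4.3}$$
To do so, take a $(2\sqrt{5r})^{-1}$-net of $\mathcal O_s$ of size at most $(21r)^{2r}<e^w$. Call a net point $f_0$ bad if $\mathbb P\{|\langle f_0,\tilde G\rangle|>3/2\}>w^{-3}$. For a given bad point, a random list contains no $v$ with $|\langle f_0,v\rangle|>3/2$ with probability at most $e^{-w}$. So some list $W$ contains such a $v$ for every bad point. The net point nearest to any $f\in C(W)$ is then not bad, which proves (4.3).

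By the definition of $\tilde G$, every $F_i$ lies in $C(W)$. Hence (4.2), and (4.1) for the rows, give $\langle A,L\rangle_{\rm av}\le2+\mathbb E\sigma_W(Q)$.

Let $R=\mathcal N_\rho\tilde G-\mathbb E\tilde G$. Then $Q$ is the part of $R$ of degree at most $m$. By Parseval's identity, $\mathbb E|\sigma_W(Q)-\sigma_W(R)|\le5r\rho^{m+1}\le3$. Thus
$$\langle A,L\rangle_{\rm av}\le5+\mathbb E\sigma_W(R).\tag{4.4}$$

**Step 5: A volume argument in dimension $s$.** Write $R=(R',R'')$ and $D(x)=\rho^{-1/2}\|R''(x)\|$. Since $R''$ has no constant term, Parseval's identity gives $\mathbb E\|R''\|^2\le\rho^2\cdot\rho^{-1}$. Therefore $\mathbb ED\le1$.

Let $C'$ be the projection of $C(W)$ onto $\mathbb R^s$, and put $H(x)=\max_{f'\in C'}\langle f',R'(x)\rangle$. Then $\sigma_W(R)\le H+D$. If $s=0$, then $H=0$ and we are done. Otherwise $C'$ is a symmetric convex body.

Fix $f'\in C'$ and lift it to $f\in C(W)$. By (4.3), we can write $\langle f,\tilde G\rangle=\zeta_1+\zeta_2$ with $|\zeta_1|\le2$ and $\|\zeta_2\|_{L_2}\le5rw^{-3/2}\le1/w$. Pointwise,
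$$\langle f',R'\rangle\le\langle f,R\rangle+D\le4+D+|\mathcal N_\rho(\zeta_2-\mathbb E\zeta_2)|.$$
Hypercontractivity with $q=\rho^{-2}$ yields
$$\mathbb E(\langle f',R'\rangle-4-D)_+^q\le w^{-q}\quad\text{for every }f'\in C'.\tag{4.5}$$

Fix $x$, let $f^*$ attain $H(x)$, and let $0<\theta\le1/2$. The set
$$\theta f^*+(1-\theta)\{f'\in C':\langle f',R'(x)\rangle\ge0\}$$
lies in $C'$ and has relative volume at least $(1-\theta)^s/2$. On this set, $\langle\cdot,R'(x)\rangle\ge\theta H(x)$. Averaging (4.5) uniformly over $C'$ therefore gives
$$\|(\theta H-4-D)_+\|_{L_q}\le\frac{2(1-\theta)^{-s/q}}w\le\frac{2e^{2\theta s\rho^2}}w.$$
For $\theta=(2+2s\rho^2/\log w)^{-1}$, the right side is at most $2$. Hence $\mathbb EH\le7/\theta=14(1+s\rho^2/\log w)$. Combining this with (4.4), the bound $\mathbb ED\le1$ and the loss of $4$ in Step 3 proves (iii). ∎

**Theorem 4.4.** Let $\kappa=\log d/\log\log d$ and
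$$\gamma(d,r)=\frac\kappa{\sqrt r}+\min\big\{\sqrt r,\sqrt{\kappa\log d}\big\}.$$

(i) For all $1\le r\le d$, we have $\Gamma(d,r)\lesssim\gamma(d,r)$.

(ii) For $1\le r\le d^{1/500}$, we have $\Gamma(d,r)\gtrsim\gamma(d,r)$.

*Proof.* (i) Let $M\in\mathcal H_r(\alpha,\beta)$. Apply Lemma 3.4 with $b=\alpha\sqrt r$, $a=\beta\sqrt r$ and $T=2\log^{1/4}d$. Then $K\asymp\kappa$ and $T\lesssim\sqrt\kappa\le\gamma$. By (3.1), $\mathbb E\|L\|_F\lesssim\gamma\beta$.

We always have $\|L\|_\infty\le\|L\|_{\max}\lesssim\alpha(\sqrt r+\kappa/\sqrt r)$. If $r\ge\kappa\log d$, then $g_0\lesssim1$, and (3.1) gives $\mathbb E\|L\|_\infty\lesssim\alpha\sqrt{\kappa\log d}$. In either case $\mathbb E\|L\|_\infty\lesssim\gamma\alpha$.

The gauge of $\operatorname{conv}\mathcal L_r(\alpha,\beta)$ at $L$ is at most $\max\{\|L\|_\infty/\alpha,\|L\|_F/\beta\}$. By Jensen's inequality, its value at $M=\mathbb EL$ is $O(\gamma)$.

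(ii) Since $\Gamma\ge1$, we may assume that $d$ is large. Set
$$w=\lfloor d^{1/40}\rfloor,\quad T=\lceil\log^4d\rceil,\quad K=\Big\lfloor\frac{\log d}{8\log T}\Big\rfloor\asymp\kappa,\quad\rho=\min\Big\{\frac12,\sqrt{\frac{K\log d}r}\Big\}.$$
Then $1/2\le\rho\sqrt r\le\log d\le\log^2w$, so Proposition 4.3 supplies $A$ and $B$.

Let $M$ be block diagonal with $K$ blocks. The $k$-th block is $B$ with each row repeated $T^{4k}$ times and each column repeated $T^{4(K+1-k)}$ times. There are at most $2T^{4K}w^{16}\le d$ rows and columns, and we pad with zeros. Every diagonal block has $n_0=T^{4(K+1)}n_1n_2$ entries. By (2.1), $M\in\mathcal H_r(1,\beta)$ with $\beta=K\sqrt{n_0}$.

For any $d\times d$ matrix $L$, discard the padding and average over the copies of each row and column. This gives a matrix $\bar L$ with blocks $\bar L_{kl}$ of size $n_1\times n_2$. Consider the linear functional
$$\Psi(L)=\sum_k\langle A,\bar L_{kk}\rangle_{\rm av},\qquad\text{for which}\qquad\Psi(M)\ge K\rho\sqrt r/2.\tag{4.6}$$

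Let $L\in\mathcal L_r(1,\beta)$. Then $\operatorname{rank}\bar L\le r$ and $\|\bar L\|_\infty\le1$. Block $(k,l)$ of $L$ has $n_0T^{4(k-l)}$ entries, so Jensen's inequality gives
$$\sum_{k,l}T^{4(k-l)}\|\bar L_{kl}\|_{\rm av}^2\le K^2.$$
The matrix with blocks $T^{k-l}\bar L_{kl}$ also has rank at most $r$. Using the last display for $k>l$, and the entry bound for $k<l$, we obtain
$$\sum_{k\ne l}\|T^{k-l}\bar L_{kl}\|_{\rm av}^2\le2K^2/T^2\le\epsilon^2,\qquad\epsilon=\log^{-3}d.$$

Thus $\bigoplus_k\bar L_{kk}$ is within Frobenius distance $\epsilon\sqrt{n_1n_2}$ of a matrix of rank at most $r$. By the Eckart–Young theorem, a best such approximation can be chosen block diagonal. So there are integers $s_k\ge0$ with $\sum_ks_k\le r$ such that each $\bar L_{kk}$ is within $\|\cdot\|_{\rm av}$-distance $\epsilon\le(\rho\sqrt r)^{-3}$ of a matrix of rank $s_k$.

Part (iii) of Proposition 4.3 now gives
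$$\Psi(L)\le24\big(K+r\rho^2/\log w\big)\lesssim K.$$
Alternatively, split each $\bar L_{kk}$ after its $s_k$-th singular value and apply part (ii) to both pieces. This gives
$$\Psi(L)\le2\rho\sum_k(\sqrt{s_k}+\epsilon\sqrt r)\le4\rho r.$$
Both bounds extend to the convex hull. Comparison with (4.6) shows that $\Gamma\gtrsim\rho\sqrt r$ and $\Gamma\ge K/(8\sqrt r)$. Up to constants, these are the two terms of $\gamma$. ∎

**Remark 4.5.** Both norms are needed. Without the nuclear-norm constraint, $\mathcal H_r(1,\sqrt d)$ would contain the identity. Its nuclear-norm is $d$, against at most $\sqrt{rd}$ on the convex hull. Without the max-norm constraint, $\mathcal H_r(1,d^{3/2})$ would contain a Hadamard matrix when $d$ is a power of two. Its max-norm is $\sqrt d$, against at most $\sqrt r$ on the convex hull. In both cases the gap is at least $\sqrt{d/r}$.

### 4.3 Consequence for Matrix Recovery

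Suppose that $\operatorname{rank}M^0\le r$ and $\|M^0\|_\infty\le\alpha$. We observe $Y_t=\langle X_t,M^0\rangle+\xi_t$ for $1\le t\le n$. The $X_t$ are i.i.d. matrix units, and each position has probability at least $1/(\nu d^2)$. The errors $\xi_t$ need only be integrable. They may be biased, and may depend on each other and on the design. Estimator (4.2) of Fang et al. is
$$\hat M\in\operatorname*{argmin}_{\|M\|_\infty\le\alpha,\ \|M\|_{\max}\le\alpha\sqrt r}\ \frac1n\sum_t(Y_t-\langle X_t,M\rangle)^2+\mu\|M\|_*.$$
With independent random signs $\varepsilon_t$, define the localized complexity of the *nonconvex* class by
$$\psi(\beta)=\mathbb E\max_{L\in\mathcal L_r(\alpha,\beta)}\frac1n\sum_t\xi_t\langle X_t,L\rangle+\alpha\,\mathbb E\max_{L\in\mathcal L_r(\alpha,\beta)}\frac1n\sum_t\varepsilon_t\langle X_t,L\rangle.$$
Let $\beta_*>0$ satisfy $\psi(\beta_*)\le\beta_*^2/(\nu d^2)$. With $2r$ in place of $r$, this is the radius that the standard localized analysis gives for rank-constrained least squares.

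**Corollary 4.6.** For $\beta\ge\beta_*$ and $\mu=\beta/(10\nu d^2\sqrt r)$,
$$\mathbb P\{\|\hat M-M^0\|_F>\beta\}\lesssim\gamma(d,r)\,\beta_*/\beta.$$

*Proof.* On this event, shrink $\hat M-M^0$ to a matrix $\Delta$ for which $x=\|\Delta\|_F/\beta$ and $y=\|\Delta\|_*/(\beta\sqrt r)$ satisfy $\max\{x,y\}=1$. Then $\Delta\in2\mathcal H_r(\alpha,\beta)$. By convexity, the objective at $M^0+\Delta$ is at most its value at $M^0$. Decomposability of the nuclear-norm, as in Klopp (2014), gives
$$\|M^0\|_*-\|M^0+\Delta\|_*\le3\sqrt r\|\Delta\|_F-\|\Delta\|_*.$$
Since $\mathbb E\langle X_1,V\rangle^2\ge\|V\|_F^2/(\nu d^2)$ for every fixed $V$, it follows that
$$\frac{\beta^2}{\nu d^2}(x^2-0.3x+0.1y)\le\Xi,$$
where
$$\Xi=\sup_{V\in2\mathcal H_r(\alpha,\beta)}\Big\{\frac2n\sum_t\xi_t\langle X_t,V\rangle+\mathbb E\langle X_1,V\rangle^2-\frac1n\sum_t\langle X_t,V\rangle^2\Big\}\ge0.$$
When $\max\{x,y\}=1$, we have $x^2-0.3x+0.1y\ge0.07$.

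Symmetrization and contraction (Ledoux and Talagrand, 1991), followed by Theorem 4.4(i), give $\mathbb E\Xi\lesssim\gamma\psi(\beta)$. Also $\mathcal L_r(\alpha,\beta)\subset(\beta/\beta_*)\mathcal L_r(\alpha,\beta_*)$, so $\psi(\beta)\le\beta\beta_*/(\nu d^2)$. Markov's inequality completes the proof. ∎

## 5 Conclusions

Combining the max-norm with the nuclear-norm gives a relaxation within a sublogarithmic factor of the convex hull, although either norm alone is polynomially far from it. The remaining loss is unbounded even at rank one, where it comes from rectangles of equal area and different shapes. Rounding each range of aspect ratios separately attains the optimal order.

Two questions remain open. Our lower bound for $\Gamma(d,r)$ requires $r\le d^{1/500}$, an exponent that we have not optimized, and we do not determine the order for $r$ close to $d$. Also, Corollary 4.6 is only an upper bound, and we do not know whether the estimator itself must pay the factor $\gamma(d,r)$.

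## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.

Barak, B., Hardt, M., Holenstein, T. and Steurer, D. (2011). Subsampling mathematical relaxations and average-case complexity. *SODA*.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20.

Cai, T. T. and Zhou, W.-X. (2016). Matrix completion via max-norm constrained optimization. arXiv:1303.0341.

Elmursi, M. (2016). Decomposition of bilinear forms as sums of bounded forms. *J. Operator Theory* 75.

Fang, E. X., Liu, H., Toh, K.-C. and Zhou, W.-X. (2016). Max-norm optimization for robust matrix recovery. arXiv:1609.07664.

Feige, U. and Schechtman, G. (2002). On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures Algorithms* 20.

Foygel, R., Srebro, N. and Salakhutdinov, R. (2012). Matrix reconstruction with the local max norm. arXiv:1210.5196.

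Haagerup, U. and Musat, M. (2008). The Effros–Ruan conjecture for bilinear forms on C\*-algebras. *Invent. Math.* 174.

Kliesch, M., Szarek, S. J. and Jung, P. (2019). Simultaneous structures in convex signal recovery – revisiting the convex combination of norms. arXiv:1904.07893.

Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* 20.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, K., Srinivasa, R. S., Junge, M. and Romberg, J. (2021). Approximately low-rank recovery from noisy and local measurements by convex program. arXiv:2110.15205.

Lee, T. and Shraibman, A. (2009). An approximation algorithm for approximation rank. *CCC*.

Linial, N., Mendelson, S., Schechtman, G. and Shraibman, A. (2007). Complexity measures of sign matrices. *Combinatorica* 27.

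Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. arXiv:1212.3753.

Pisier, G. and Shlyakhtenko, D. (2002). Grothendieck's theorem for operator spaces. *Invent. Math.* 150.

Richard, E., Obozinski, G. and Vert, J.-P. (2014). Tight convex relaxations for sparse matrix factorization. arXiv:1407.5158.

Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. *COLT*.
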